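# UNIVERSALITY OF THE PARTIAL REGULARIZATION METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone equilibrium problems on a bounded closed convex set in a product $X\times Y$ of reflexive Banach spaces, and ask when the $X$-component of an approximate solution can be made uniformly stable under perturbations of the data. We prove that if any method achieves this, even just for minimizing distances to polytopes, then partial Browder–Tikhonov regularization with a suitable uniformly monotone bifunction achieves it for all such problems. We also characterize the Banach spaces that carry a regularizing bifunction in the sense of Konnov. Bounded lower semicontinuous stabilizing functionals are not universal in this sense. As an application, we obtain uniformly monotone bifunctions on finitely supported probability measures in $\mathbb R^m$ for every discrepancy distance given by semialgebraic sets of bounded complexity.

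2020 *Mathematics Subject Classification.* 47J20, 47H05, 65J20, 46B20.

*Key words and phrases.* Equilibrium problems, partial regularization, uniform stability, selectors, reversible Markov chains.

## 1. Introduction

Let $U$ be a convex set in a product $E=X\times Y$ of real Banach spaces, and let $f:U\times U\to\mathbb R$ be an equilibrium bifunction, that is, one vanishing on the diagonal. The equilibrium problem (EP) asks for a point $u^*\in U$ with
$$f(u^*,v)\ge 0\quad\forall v\in U.\tag{1}$$
Small errors in $f$ can move the solutions a long way, and the classical remedy is Browder–Tikhonov regularization [2, 3]. Konnov [1] studied its partial version, where one seeks $u^\varepsilon=(x^\varepsilon,y^\varepsilon)\in U$ with
$$f(u^\varepsilon,v)+\varepsilon h(x^\varepsilon,x')\ge0\quad\forall v=(x',y')\in U.\tag{2}$$
For solvable monotone problems in reflexive spaces, with $y$ bounded on $U$, he proved that $x^\varepsilon$ converges strongly as $\varepsilon\to0$. His theorem presupposes a uniformly monotone bifunction $h$ satisfying assumption **(H1)** below. This raises two questions. When does such a bifunction exist? When it does not, can some other method stabilize the component $x$?

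We answer both questions for uniform stability. This means that nearby problems receive approximate solutions with nearby $x$-components, uniformly over the problems. For bounded $U$ in a reflexive space, some method is stable in this sense if and only if (2) is stable for a suitable uniformly monotone $h$ on the projection of $U$ (Theorem 3.2). Here a method is an arbitrary map from problems to points. For any Banach space, **(H1)** can be satisfied exactly when points can be selected stably from the polytopes in the unit ball (Theorem 3.3).

Both results follow from an exact formula. On any bounded convex set, the best resolution attainable by selectors equals the best resolution attainable by bounded monotone operators, and both equal a geometric index defined by random trees (Theorem 3.1). In Section 4 we construct regularizers on sets of probability measures and show that bifunctions cannot be replaced by bounded lower semicontinuous functionals.

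The closest earlier results concern convex functions. A bounded closed convex set carries a bounded uniformly convex function exactly when it is super weakly compact. This localizes the theory of James, Enflo and Pisier; see [4, Proposition 2.1] and [5]. Pisier's martingale method also underlies the universality of mirror descent in online learning [6], which is a model for the type of statement proved here. Continuity of selectors is studied in [7].

Several tools are borrowed. The passage to reversible Markov chains by duality follows Ball [8], and reading such a chain in both time directions is familiar from [9]. These chains were recently used to characterize superreflexivity [10]. The averaging in Lemma 3.1 is a simple case of mass transport [11]. The saddle envelope in Lemma 2.3 adapts an idea of Krauss [12].

## 2. Definitions and Preliminary Results

We use the assumptions of [1], with a bounded feasible set.

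**(A1)** *$X$ and $Y$ are reflexive, and $U\subseteq X\times Y$ is nonempty, bounded, closed and convex.*

**(A2)** *$f$ is an equilibrium bifunction with $f(u,v)+f(v,u)\le0$ on $U\times U$. It is continuous along segments in its first argument, and convex and lower semicontinuous in its second.*

We write $X_U$ for the projection of $U$ onto $X$, and $B_X$ for the closed unit ball. Reflexivity is assumed only where **(A1)** is invoked. Our regularizers satisfy
$$h(x,x')+h(x',x)\le-\psi(\|x-x'\|).\tag{3}$$
The first assumption below is that of [1]. The second is a version for a bounded convex set $K\subseteq X$.

**(H1)** *$h$ has the properties in* **(A2)** *on all of $X$. It satisfies (3) with $\psi(t)=\theta(t)t$, where $\theta$ is continuous, increasing and unbounded, with $\theta(0)=0$. Also $|h(x,x')|\le\sigma(\|x\|)\|x-x'\|$, where $\sigma$ is nondecreasing and vanishes exactly at $0$.*

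**(H2)** *$h$ is a Lipschitz equilibrium bifunction on $K$, concave in its first argument and convex in its second. It satisfies (3) with $\psi$ continuous and strictly increasing, $\psi(0)=0$.*

A point $u\in U$ is an *$\eta$-solution* of (1) if $f(u,v)\ge-\eta$ for all $v\in U$. Put $\|f-\tilde f\|=\sup_{U\times U}|f-\tilde f|$. A class $\mathcal F$ of bifunctions is *stably solvable in $x$* if, for all $\eta,\tau>0$, there are $\delta>0$ and a map assigning to each $f\in\mathcal F$ an $\eta$-solution $(x(f),y(f))$ such that
$$\|f-\tilde f\|\le\delta\quad\Longrightarrow\quad\|x(f)-x(\tilde f)\|\le\tau .$$
Nothing else is required of the map, and it may depend on $\eta$ and $\tau$.

The next fact is the weakly compact case of [13, Theorem 1].

**Proposition 2.1.** *Under* **(A1)** *and* **(A2)**, *EP (1) has a solution.*

**Lemma 2.1.** *Let* **(A1)** *hold, let $f,\tilde f$ satisfy* **(A2)**, *and let $h$ satisfy either* **(H1)** *or* **(H2)** *on $X_U$. Then (2) is solvable for each $\varepsilon>0$, and its solutions are $\eta$-solutions of (1) with $\eta=\varepsilon\sup_{X_U\times X_U}|h|$. Any solutions of (2) for $f$ and $\tilde f$ satisfy*
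$$\psi(\|x^\varepsilon-\tilde x^\varepsilon\|)\le\|f-\tilde f\|/\varepsilon.\tag{4}$$

*Proof.* The bifunction in (2) satisfies **(A2)**, so Proposition 2.1 applies. The accuracy is read off from (2). Testing each solution at the other and adding gives
$$\varepsilon\psi(\|x^\varepsilon-\tilde x^\varepsilon\|)\le f(u^\varepsilon,\tilde u^\varepsilon)+\tilde f(\tilde u^\varepsilon,u^\varepsilon)\le\|f-\tilde f\|.\qquad\square$$

From now on $K$ is a nonempty bounded convex subset of a Banach space $X$. A *polytope* is the convex hull of a nonempty finite subset of $K$. A *selector* assigns to every polytope $C$ a point $s(C)\in C$. It is *$(\delta,\tau)$-stable* if $\|s(C)-s(C')\|\le\tau$ whenever the Hausdorff distance $d_H(C,C')$ is at most $\delta$.

**Lemma 2.2.** *Suppose that $h$ has the properties in* **(A2)** *on $K$, satisfies (3), and is $M$-Lipschitz in its second argument. Then some selector satisfies*
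$$\psi(\|s(C)-s(C')\|)\le 2M\,d_H(C,C').$$

*Proof.* By Proposition 2.1 in finite dimensions, choose $s(C)\in C$ with $h(s(C),\cdot)\ge0$ on $C$. Then $h(s(C),s(C'))\ge-Md_H(C,C')$. Interchange $C$ and $C'$ and add. □

We shall first construct operators, with no continuity properties. Let $\psi$ be convex and nondecreasing with $\psi(0)=0$, and let an $X^*$-valued operator $T$ on a convex set satisfy
$$\langle Tx-Tx',x-x'\rangle\ge\psi(\|x-x'\|).\tag{5}$$
When $\psi(t)=(t-\tau)_+$, we say that $T$ has *resolution $\tau$*. Such an operator is in particular monotone.

For a finitely supported probability measure $\lambda$ on the domain, with barycenter $\bar\lambda$, put
$$a_\lambda(x')=\sum_z\lambda(z)\langle Tz,x'-z\rangle .$$
For two such measures, Jensen's inequality gives
$$a_\lambda(\bar\nu)+a_\nu(\bar\lambda)=-\sum_{z,z'}\lambda(z)\nu(z')\langle Tz-Tz',z-z'\rangle\le-\psi(\|\bar\lambda-\bar\nu\|).\tag{6}$$

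**Lemma 2.3.** *Suppose that (5) holds on $K$, that $\|Tx\|\le M$ there, and that $\psi$ is $M$-Lipschitz. Then*
$$h(x,x')=\sup_\lambda\,\bigl[a_\lambda(x')-2M\|x-\bar\lambda\|\bigr]$$
*is an equilibrium bifunction on $K$ satisfying (3) and $h(x,x')\ge\langle Tx,x'-x\rangle$. It is concave and $2M$-Lipschitz in $x$, and convex and $M$-Lipschitz in $x'$.*

*Proof.* The point mass at $x$ gives the lower bound. Each $a_\lambda$ is affine and $M$-Lipschitz. By (6), the sum of the brackets for $(x,x',\lambda)$ and $(x',x,\nu)$ is therefore at most
$$-\psi(\|\bar\lambda-\bar\nu\|)-M\|x-\bar\lambda\|-M\|x'-\bar\nu\|\le-\psi(\|x-x'\|).$$
Thus $h$ is finite, satisfies (3), and vanishes on the diagonal. The bracket is jointly concave in $(x,\lambda)$, so $h$ is concave in $x$. The remaining properties pass to suprema. □

We next give a criterion for such operators to exist. Let $V$ be a finite set with a strictly positive probability vector $\pi$. A stochastic matrix $P$ is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$. For $x:V\to X$, with values written $x_i$ or $x(i)$, put
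$$|x|_\pi=\sum_i\pi_i\|x_i\|,\qquad \ell(P,x)=\sum_{i,j}\pi_iP_{ij}\|x_i-x_j\|.$$
Reversible matrices are contractions for $|\cdot|_\pi$, so $|P^tx-x|_\pi\le t|Px-x|_\pi$.

We call $(W,x)$ a *$(\Gamma,\gamma)$-admissible pair* if $x$ takes values in $K$, $W$ is reversible, and some $P$, reversible for the same $\pi$, satisfies
$$W\le\Gamma P\ \text{ entrywise},\qquad|Px-x|_\pi\le\gamma.\tag{7}$$

**Lemma 2.4.** *Let $\operatorname{diam}K\le1$, $\tau\ge0$ and $\beta,\gamma\in(0,1]$. Suppose that $\ell(W,x)\le\tau$ for all $(8/\beta,\gamma)$-admissible pairs. Then there is an operator on $K$ of resolution $\tau+\beta$ with $\|Tx\|\le1/\gamma$.*

*Proof.* By weak\* compactness and Tychonoff's theorem, it suffices to define $T$ on each finite set $\{x_i:i\in V\}\subseteq K$. Suppose this is impossible for some such set, and put $c_{ij}=(\|x_i-x_j\|-\tau-\beta)_+$. The symmetric matrices
$$\bigl(\langle t_i-t_j,x_i-x_j\rangle-c_{ij}\bigr),\qquad t_i\in X^*,\ \|t_i\|\le1/\gamma,$$
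form a compact convex set containing no entrywise nonnegative matrix. Separation gives a symmetric matrix $m$ with nonnegative entries such that
$$\frac2\gamma\sum_i\Bigl\|\sum_jm_{ij}(x_j-x_i)\Bigr\|<\sum_{i,j}m_{ij}c_{ij}.$$
Write $m=b+w$, where $b$ retains the entries with $c_{ij}>0$, and normalize so that $\sum b_{ij}=1$. Since $c_{ij}\le1$,
$$\sum_i\Bigl\|\sum_j(b_{ij}+w_{ij})(x_j-x_i)\Bigr\|<\gamma,\qquad\sum_{i,j}b_{ij}\|x_i-x_j\|>\tau+\beta.\tag{8}$$
Replacing $b,w$ by $(1-\kappa)b+\kappa I/|V|$ and $(1-\kappa)w$, with small $\kappa>0$, preserves (8). We may thus assume that $\pi_i:=\sum_jb_{ij}>0$ for all $i$.

Set $B_{ij}=b_{ij}/\pi_i$ and $(\Lambda z)_i=\pi_i^{-1}\sum_jw_{ij}(z_j-z_i)$. Then $|(\Lambda+B-I)x|_\pi<\gamma$, and hence $|\Lambda x|_\pi\le2$. Let $\alpha=\beta/4$. The resolvent $G=(I-\alpha\Lambda)^{-1}$ of the Markov generator $\Lambda$ is stochastic and reversible. So are $W=GBG$ and
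$$P=(1-\alpha)\sum_{n\ge0}\alpha^nG(BG)^n=\Bigl(I-\frac{\alpha}{1-\alpha}(\Lambda+B-I)\Bigr)^{-1}.$$
The term $n=1$ shows that $W\le(8/\beta)P$. Also $Px-x=\frac\alpha{1-\alpha}P(\Lambda+B-I)x$, so $(W,x)$ is $(8/\beta,\gamma)$-admissible.

Finally, $|Gx-x|_\pi=\alpha|G\Lambda x|_\pi\le2\alpha$. Convexity of the norm and (8) give
$$\ell(W,x)=\sum_{k,l}b_{kl}\sum_{i,j}G_{ki}G_{lj}\|x_i-x_j\|\ge\sum_{k,l}b_{kl}\|(Gx)_k-(Gx)_l\|>\tau+\beta-4\alpha=\tau,$$
a contradiction. □

## 3. Stability Results

Let $\mathbb T_D$ be the infinite $D$-regular tree, $D\ge3$. A *random $D$-tree in $K$* is a family $(z_v)_{v\in\mathbb T_D}$ of random points of a finite subset of $K$, whose joint law is invariant under all automorphisms of $\mathbb T_D$.

Fix an integer $R\ge1$. For adjacent vertices $a,b$, let $C_{a|b}$ be the convex hull of the points $z_v$ for which $v$ is within distance $R$ of $a$ and is closer to $a$ than to $b$. The *$R$-separation* of the random tree is
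$$\mathbb E\operatorname{dist}(C_{a|b},C_{b|a}),$$
where dist is the least distance between points of the two sets. It does not depend on the edge.

We define three indices of $K$:

(i) $\operatorname{sel}K$ is the infimum of those $\tau$ for which a $(\delta,\tau)$-stable selector exists for some $\delta>0$;

(ii) $\operatorname{mon}K$ is the infimum of the resolutions of bounded operators $T:K\to X^*$;

(iii) $\operatorname{sep}K$ is the infimum, over $D$ and $R$, of the supremum of the $R$-separations of random $D$-trees in $K$.

Each index is translation invariant and scales with $K$. We first show that separated trees obstruct all selectors.

**Lemma 3.1.** *Suppose that $\operatorname{diam}K\le1$ and that $K$ has a $(\delta,\tau)$-stable selector. If $R\ge1/\delta$, then every random $D$-tree in $K$ has $R$-separation at most $\tau+2/D$.*

*Proof.* Let $C_a^r$ be the convex hull of the $z_v$ with $v$ within distance $r$ of $a$. Consider the Minkowski average
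$$C_a=\frac1R\sum_{r=1}^RC_a^r .$$
It is a polytope contained in $C_a^R$. If $b$ is adjacent to $a$, then $C_a^r\subseteq C_b^{r+1}$. Replacing the last summand of a point of $C_a$ by $z_b$ therefore gives a point of $C_b$. Hence $d_H(C_a,C_b)\le1/R$, and $\|s(C_a)-s(C_b)\|\le\tau$.

Write $s(C_a)$ as a convex combination of the $z_v$ with $v$ within distance $R$ of $a$. For a neighbor $b$ of $a$, let $p_b$ be the total weight of the vertices reached through $b$. Moving that weight to $z_a$ gives a point of $C_{a|b}$. Thus
$$\sum_{b\sim a}\operatorname{dist}(s(C_a),C_{a|b})\le\sum_{b\sim a}p_b\le1 .$$
By invariance, the $D$ terms on the left have the same expectation, which is at most $1/D$. The triangle inequality through $s(C_a)$ and $s(C_b)$ completes the proof. □

The main step produces separated trees from admissible pairs. Along a path of $P$, any fixed functional of $x$ is almost a bounded martingale, so it is nearly constant over some long range of times. We use paths of a matching length as the edges of a tree.

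**Lemma 3.2.** *Let $\operatorname{diam}K\le1$. Given $D$, $R$, $\Gamma\ge1$ and $\beta\in(0,1]$, there is $\gamma\in(0,1]$, depending only on these four numbers, with the following property. For every $(\Gamma,\gamma)$-admissible pair $(W,x)$, some random $D$-tree in $K$ has $R$-separation at least $\ell(W,x)-\beta$.*

*Proof.* We may assume that $0\in K$, so $\|x_i\|\le1$. Choose an integer $n\ge32(D\Gamma)^{2R}/\beta^2$ and put
$$L_0=0,\qquad L_{k+1}=L_k+R(2L_k+1),\qquad\gamma=\frac{\beta}{4L_n}.$$
Let $P$ be as in (7). Choose $\phi_{ij}=-\phi_{ji}\in B_{X^*}$ with $\langle\phi_{ij},x_j-x_i\rangle=\|x_j-x_i\|$.

Let $(Z_{-1},Z_0)$ have law $\pi_iW_{ij}$, and continue from $Z_0$ to $Z_1,Z_2,\dots$ with transition matrix $P$. Each $Z_t$ has law $\pi$. Put
$$\phi=\phi_{Z_{-1}Z_0},\qquad\xi_t=\langle\phi,x(Z_t)\rangle\in[-1,1].$$
For $0\le t\le t'$, the Markov property gives
$$|\mathbb E\,\xi_t(\xi_{t'}-\xi_t)|\le|P^{t'-t}x-x|_\pi\le(t'-t)\gamma .$$
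Hence the function $e(t)=\mathbb E\xi_t^2+2t\gamma$ satisfies
$$\mathbb E(\xi_{t'}-\xi_t)^2\le e(t')-e(t).$$
It is nondecreasing and takes values in $[0,2]$ for $t\le L_n$. So $e(L_{k+1})-e(L_k)\le2/n$ for some $k<n$. With $L=L_k$ we obtain
$$\mathbb E\,|\xi_{L+r(2L+1)}-\xi_L|\le\sqrt{2/n}\qquad(1\le r\le R).\tag{9}$$

The matrix $Q=P^LWP^L$ is reversible, and $Q\le\Gamma P^{2L+1}$. Give one vertex of $\mathbb T_D$ a state with law $\pi$, and generate the other states $I_v$ outward by conditionally independent $Q$-transitions. By reversibility, the resulting law does not depend on the initial vertex. Thus $z_v=x(I_v)$ is a random $D$-tree.

Fix an edge $ab$. We can realize this law as follows. Put $I_b=Z_L$, obtain $I_a$ by $L$ fresh $P$-transitions from $Z_{-1}$, and then proceed outward from $a$ and $b$ with $Q$. In this realization
$$\mathbb E\langle\phi,z_b-z_a\rangle\ge\ell(W,x)-2L\gamma\ge\ell(W,x)-\beta/2.\tag{10}$$

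Let $v$ lie on the side of $b$, at distance $r$ from it, where $1\le r\le R$. Given $(Z_{-1},Z_0,I_b)$, the law of $I_v$ is
$$Q^r(I_b,\cdot)\le\Gamma^RP^{r(2L+1)}(I_b,\cdot).$$
By (9), $\mathbb E|\langle\phi,z_v-z_b\rangle|\le\Gamma^R\sqrt{2/n}$. There are at most $D^R$ such vertices, so
$$\mathbb E\max_{z\in C_{b|a}}|\langle\phi,z-z_b\rangle|\le(D\Gamma)^R\sqrt{2/n}\le\beta/4 .$$
The same bound holds on the side of $a$, because the law of $(Z_{-1},Z_0)$ is symmetric. Since $\|\phi\|\le1$, these two bounds and (10) prove the assertion. □

**Theorem 3.1.** *For every nonempty bounded convex set $K$ in a Banach space,*
$$\operatorname{sel}K=\operatorname{mon}K=\operatorname{sep}K .$$
*The common value is zero if and only if $K$ carries a bifunction satisfying* **(H2)**.

*Moreover, let $\operatorname{diam}K\le1$ and $\beta\in(0,1]$. If $K$ has a $(\delta,\tau)$-stable selector, then it carries an operator of resolution $\tau+3\beta$ bounded by a constant depending only on $\delta$ and $\beta$.*

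*Proof.* By scaling, let $\operatorname{diam}K\le1$. Lemma 3.1 gives $\operatorname{sep}K\le\operatorname{sel}K$.

Suppose that, for some $D$ and $R$, all $R$-separations of random $D$-trees are at most $\tau$. Take $\gamma$ from Lemma 3.2 with $\Gamma=8/\beta$. All $(\Gamma,\gamma)$-admissible pairs then have $\ell(W,x)\le\tau+\beta$. Lemma 2.4 gives an operator of resolution $\tau+2\beta$ bounded by $1/\gamma$. Hence $\operatorname{mon}K\le\operatorname{sep}K$. Combining this with Lemma 3.1 for $D=\lceil3/\beta\rceil$ and $R=\lceil1/\delta\rceil$ also proves the last assertion.

If $T$ has resolution $\tau$ and is bounded by $M\ge1$, Lemmas 2.3 and 2.2 give a selector that is $(\delta,\tau+2M\delta)$-stable for every $\delta$. So $\operatorname{sel}K\le\operatorname{mon}K$.

By Lemma 2.2, **(H2)** implies $\operatorname{sel}K=0$. Conversely, suppose that $T_n$ has resolution $1/n$ and is bounded by $M_n\ge1$, for each $n\ge1$. Then (5) holds for
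$$T=\sum_n\frac{T_n}{2^nM_n},\qquad\psi(t)=\sum_n\frac{(t-1/n)_+}{2^nM_n},\tag{11}$$
and Lemma 2.3 gives **(H2)**. □

We now return to EP (1). For a polytope $C\subseteq X_U$, the *distance problem* is given by
$$f_C((x,y),(x',y'))=\operatorname{dist}(x',C)-\operatorname{dist}(x,C).$$

**Theorem 3.2.** *Under* **(A1)**, *the following are equivalent:*

(a) *the class of distance problems is stably solvable in $x$;*

(b) *the class of all problems satisfying* **(A2)** *is stably solvable in $x$;*

(c) $\operatorname{sep}X_U=0$;

(d) *$X_U$ carries a bifunction $h$ satisfying* **(H2)**.

*In that case the partial regularization method (2), with this single $h$, realizes* (b) *for all $\eta$ and $\tau$, and it obeys (4).*

*Proof.* Distance problems satisfy **(A2)**, so (b) implies (a).

Assume (a), and take a map and a number $\delta$ corresponding to $\eta=\tau$. Then $\operatorname{dist}(x(f_C),C)\le\tau$. Let $s(C)$ be a point of $C$ nearest to $x(f_C)$. Since $\|f_C-f_{C'}\|\le2d_H(C,C')$, this selector is $(\delta/2,3\tau)$-stable. Thus $\operatorname{sel}X_U=0$, which by Theorem 3.1 is equivalent to each of (c) and (d).

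Finally, assume (d). Choose $\varepsilon>0$ with $\varepsilon\sup|h|\le\eta$, and put $\delta=\varepsilon\psi(\tau)$. By Lemma 2.1, any choice of solutions of (2) gives (b). □

We next pass from bounded sets to the whole space.

**Theorem 3.3.** *A Banach space $X$ carries a bifunction satisfying* **(H1)** *if and only if $\operatorname{sel}B_X=0$, or equivalently $\operatorname{sep}B_X=0$.*

*Proof.* Under **(H1)**, the convex function $h(x,\cdot)$ is bounded above by $\sigma(\|x\|)\|\cdot-x\|$ on $X$. It is therefore $\sigma(1)$-Lipschitz for $x\in B_X$, and Lemma 2.2 gives $\operatorname{sel}B_X=0$.

Conversely, let $\operatorname{sel}B_X=0$ and $X\ne\{0\}$. Subtract from the operator (11) its value at $0$ and apply Lemma 2.3. We obtain $h_0$ satisfying **(H2)** on $B_X$ with $h_0(0,\cdot)\ge0$, and hence $h_0(\cdot,0)\le0$. Let $\psi$ be its modulus and $A=\sup|h_0|$.

*Step 1: an operator on $X$.* Put $c_k=16^k$ for integers $k\le0$, and $c_k=1/\psi(16^{-k})$ for $k\ge1$. For families $\xi=(x_k)_{|k|\le n}$ with $\|x_k\|\le4^k$, set
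$$\Sigma\xi=\sum_kx_k,\qquad H(\xi,\xi')=\sum_kc_kh_0(4^{-k}x_k,4^{-k}x_k').$$
If $\|\Sigma\xi-\Sigma\xi'\|=t>0$, then $\|x_k-x_k'\|\ge2^{-|k|}t/3$ for some $k$. As $\|x_k-x_k'\|\le2\cdot4^k$, this $k$ is bounded below in terms of $t$. Also $c_k\psi(4^{-k}2^{-|k|}t/3)$ is positive for every $k$, and is at least $1$ for large $k$. Consequently
$$H(\xi,\xi')+H(\xi',\xi)\le-\rho(t),\tag{12}$$
where $\rho(t)>0$ is independent of $n$.

For $x\ne0$, let $k(x)$ be the least integer $k$ with $\|x\|\le4^k/2$. Fix a finite subset of $X$ with span $X_0$, and take $n\ge|k(x)|$ for all its nonzero points. We use only families with entries in $X_0$.

For such a point $x$, Proposition 2.1 gives a solution $\xi_x$ of the EP for $H$ on $\{\xi:\Sigma\xi=x\}$. The convex function
$$x'\longmapsto\min\{H(\xi_x,\xi'):\Sigma\xi'=x'\}$$
vanishes at $x$. With $k=k(x)$, it is at most $Ac_k$ on $4^kB_{X_0}$: put $x'$ in place $k$ and zeros elsewhere. It therefore has a subgradient at $x$, which extends to $Tx\in X^*$ with
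$$\|Tx\|\le2Ac_{k(x)}4^{-k(x)}.\tag{13}$$
Put $\xi_0=0$ and $T0=0$. Then $\langle Tx,x'-x\rangle\le H(\xi_x,\xi_{x'})$ on our finite set. By (12),
$$\langle Tx-Tx',x-x'\rangle\ge\rho(\|x-x'\|)\qquad(x\ne x').$$
Weak\* compactness now gives an operator on all of $X$ with this property, (13), and $T0=0$.

The right side of (13) is bounded on bounded sets and tends to $0$ as $x\to0$. Hence $2\|Tx\|\le\sigma(\|x\|)$ for some continuous, strictly increasing $\sigma$ with $\sigma(0)=0$.

*Step 2: the modulus.* The function
$$q(t)=\inf\{\langle T(x+te)-Tx,e\rangle:\ x\in X,\ \|e\|=1\}$$
is finite, positive for $t>0$, and superadditive. So it is strictly increasing and unbounded, and $q(0+)=0$. The convex function $\Psi(t)=\int_0^tq(s)\,ds$ is at most $tq(t)$, so $T$ satisfies (5) with $\Psi$. The function $\theta(t)=\Psi(t)/t$, $\theta(0)=0$, has the properties required in **(H1)**.

*Step 3: the bifunction.* Put $g(x,x')=\sup\{a_\lambda(x'):\bar\lambda=x\}$. By (6), $g$ satisfies (3) with $\Psi$, and
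$$\langle Tx,x'-x\rangle\le g(x,x')\le\langle Tx',x'-x\rangle .$$
It is concave in $x$, convex in $x'$ and bounded on bounded sets. It is therefore Lipschitz on bounded sets. Define
$$h(x,x')=\inf_{z\in X}\bigl[g(x,z)+\sigma(\|x\|)\|x'-z\|\bigr].$$
The bracket is at least $\langle Tx,x'-x\rangle+\frac12\sigma(\|x\|)\|x'-z\|$. Taking $z=x'$ and $z=x$, we get
$$\langle Tx,x'-x\rangle\le h(x,x')\le\min\{g(x,x'),\ \sigma(\|x\|)\|x'-x\|\}.$$
These bounds give $h(x,x)=0$ and both inequalities in **(H1)**. They also allow the infimum to be restricted to $\|z-x'\|\le3\|x-x'\|$, so $h$ is continuous. As an infimal convolution of convex functions, $h(x,\cdot)$ is convex. □

**Corollary 3.1.** *Suppose that $X$ contains $(1+\beta)$-isomorphic copies of $\ell_1^n$ for all $n$ and all $\beta>0$. Then $\operatorname{sel}B_X=2$, and* **(H1)** *cannot be satisfied in $X$.*

*Proof.* Choose the $z_v$ independently and uniformly among the basis vectors of such a copy, scaled to lie in $B_X$. For fixed $D,R$ and large $n$, the labels defining $C_{a|b}$ and $C_{b|a}$ are distinct with probability close to $1$. The two sets are then at distance at least $2/(1+\beta)$. So $\operatorname{sep}B_X=2$, and Theorems 3.1 and 3.3 apply. □

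For example, let $X$ be a Hilbert space, $Y=(\sum_n\ell_1^n)_{\ell_2}$ and $U=B_X\times B_Y$. Method (2) with $h(x,x')=\langle x,x'-x\rangle$ stabilizes $x$. By Theorem 3.2 with the factors interchanged, no method stabilizes $y$. Here partial stabilization is the most that can be achieved.

## 4. Problems on Sets of Measures

Let $\mathcal S_{m,c}$ be the family of subsets of $\mathbb R^m$ that are Boolean combinations of at most $c$ polynomial inequalities of degree at most $c$. We say that these sets have *complexity at most $c$*. By the Tarski–Seidenberg theorem [14], a fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity.

Let $\Delta(\Omega)$ be the set of finitely supported probability measures on $\Omega\subseteq\mathbb R^m$. For a finitely supported signed measure $\nu$, write $\|\nu\|_{\rm var}$ for its total variation and
$$\|\nu\|_{(c)}=\sup_{A\in\mathcal S_{m,c}}|\nu(A)|.$$
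The comparison of neighboring sets in the next proof is in the spirit of random sampling in computational geometry [15].

**Proposition 4.1.** *For all $m$, $c$ and $\tau>0$ there is $\gamma>0$ such that, for every reversible $P$ and every $\mu:V\to\Delta(\mathbb R^m)$,*
$$\sum_i\pi_i\|(P\mu)_i-\mu_i\|_{\rm var}\le\gamma\quad\Longrightarrow\quad\sum_{i,j}\pi_iP_{ij}\|\mu_i-\mu_j\|_{(c)}\le\tau .$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write points as $(p,t)\in\mathbb R^{m-1}\times\mathbb R$, and let $\hat\nu$ be the projection of a measure $\nu$ onto $\mathbb R^{m-1}$.

*Step 1: reduction to lower sets.* Call a set *lower* if its fiber over every $p$ is closed downward. For $A\in\mathcal S_{m,c}$, let $A^{(j)}$ consist of the $(p,t)$ for which there are $t_1>\dots>t_j\ge t$ with $(p,t_i)\in A$ exactly for odd $i$. These sets are lower, decrease with $j$, and are empty for $j>2c^2+1$. They have bounded complexity.

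A longest such sequence has odd length exactly when $(p,t)\in A$. Hence $\mathbf 1_A=\sum_{j\ge1}(-1)^{j-1}\mathbf 1_{A^{(j)}}$. After enlarging $c$, it suffices to treat lower sets.

Choose a lower set $A_{ij}=A_{ji}\in\mathcal S_{m,c}$ maximizing $|(\mu_i-\mu_j)(A_{ij})|$. We must show that
$$\Theta=\sum_{i,j}\pi_iP_{ij}|(\mu_i-\mu_j)(A_{ij})|$$
is small when $\gamma$ is small.

*Step 2: comparison of lower sets.* Let $A_1,\dots,A_D\in\mathcal S_{m,c}$ be lower, and put $A_0=\emptyset$ and $A_{D+1}=\mathbb R^m$. Over each $p$, order their fibers by inclusion, breaking ties by index. For $1\le b\le D$, let $A_b^-$ and $A_b^+$ be the sets whose fibers immediately precede and follow those of $A_b$. Then $A_b^-\subseteq A_b\subseteq A_b^+$, and each point lies in at most two of the sets $A_b^+\setminus A_b^-$.

Each $A_b^\pm$ is a disjoint union, over $b'\ne b$, of sets $A_{b'}\cap(F_{b'}\times\mathbb R)$ with $F_{b'}\in\mathcal S_{m-1,c'}$, where $c'$ depends only on $m,c,D$. Put
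$$\|\nu\|_A=\sup_{F\in\mathcal S_{m-1,c'}}|\nu(A\cap(F\times\mathbb R))|.$$
Comparing $A_b$ with $A_b^\pm$, we obtain for any $\nu,\nu_1,\dots,\nu_D\in\Delta(\mathbb R^m)$
$$\sum_{b=1}^D|(\nu_b-\nu)(A_b)|\le2+\sum_{b=1}^D\ \sum_{\substack{1\le b'\le D+1\\b'\ne b}}\|\nu_b-\nu\|_{A_{b'}}.\tag{14}$$

*Step 3: choice of a time scale.* Put
$$\omega=\sum_{i,j}\pi_iP_{ij}\|\hat\mu_i-\hat\mu_j\|_{(2c')}.$$
Projection does not increase total variation. By induction, $\omega\to0$ as $\gamma\to0$, uniformly in $P$ and $\mu$, for fixed $D$.

Let $Z_{-1},Z_0,Z_1,\dots$ be a stationary $P$-chain with natural filtration $(\mathcal G_t)$, and let $A=A_{Z_{-1}Z_0}$. Fix $n$, and put $L_k=2^k-1$ and $N=L_n$. The martingale $M_t=\mathbb E[\mu(Z_N)\mid\mathcal G_t]$, $0\le t\le N$, satisfies $\mathbb E\|M_t-\mu(Z_t)\|_{\rm var}\le N\gamma$.

For $0\le k<n$, choose a $\mathcal G_{L_{k+1}}$-measurable function $g_k=\pm\mathbf 1_{F_k}$ of $p$, with $F_k\in\mathcal S_{m-1,c'}$, such that
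$$\int_Ag_k\,d(M_{L_{k+1}}-M_{L_k})=\|M_{L_{k+1}}-M_{L_k}\|_A .$$
Put $g=\sum_k(g_k-\mathbb E[g_k\mid\mathcal G_{L_k}])$. Since $A$ is $\mathcal G_0$-measurable, the martingale property gives
$$\sum_k\mathbb E\|M_{L_{k+1}}-M_{L_k}\|_A=\mathbb E\int_Ag\,d\mu(Z_N)\le\Bigl(\mathbb E\int g^2\,d\hat\mu(Z_N)\Bigr)^{1/2}.$$
Orthogonality of martingale differences gives $\mathbb E[g(p)^2\mid\mathcal G_0]\le n$ for every $p$. Thus $\mathbb E\int g^2d\hat\mu(Z_0)\le n$. Moreover, $g^2$ is a linear combination of indicators of sets in $\mathcal S_{m-1,2c'}$, with coefficients of total absolute value at most $4n^2$. Hence
$$\mathbb E\int g^2\,d\hat\mu(Z_N)\le n+4n^2N\omega .$$
For some $L=L_k$ with $k<n$, we therefore have $\mathbb E\|M_{2L+1}-M_L\|_A\le(1/n+4N\omega)^{1/2}$. By Jensen's inequality the same holds for $M_{2L}-M_L$. Thus
$$\mathbb E\|\mu(Z_{L+r})-\mu(Z_L)\|_A\le\zeta:=(1/n+4N\omega)^{1/2}+2N\gamma\qquad(r=L,\ L+1).\tag{15}$$

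*Step 4: conclusion.* Choose a state $a$ with law $\pi$, and run $D$ conditionally independent $P$-paths $a=Z^b_0,Z_1^b,\dots,Z^b_{L+1}$. For $r\in\{L,L+1\}$, apply (14) with
$$A_b=A_{Z^b_LZ^b_{L+1}},\qquad\nu=\mu(a),\qquad\nu_b=\mu(Z^b_r).$$
For distinct $b,b'\le D$, path $b'$ read backward and followed by path $b$ is a stationary $P$-path. By (15), the corresponding term of (14) has expectation at most $\zeta$. Each term with $b'=D+1$ has expectation at most $N\omega$.

Adding the inequalities for the two values of $r$ and dividing by $D$ gives
$$\Theta\le2\,(2/D+D\zeta+N\omega).$$
This is as small as desired if we choose first $D$, then $n$, and then $\gamma$. □

**Theorem 4.1.** *Let $\emptyset\ne\Omega\subseteq\mathbb R^m$. Let $J$ be a bounded affine map from $\Delta(\Omega)$ into a Banach space, uniformly continuous with respect to some $\|\cdot\|_{(c)}$. Then the closure of $J(\Delta(\Omega))$ carries a bifunction satisfying* **(H2)**.

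*Proof.* Put $K=J(\Delta(\Omega))$, and assume that $\operatorname{diam}K\le1$. Fix $\beta\in(0,1]$. Let $(W,x)$ be $(8/\beta,\gamma)$-admissible, with $P$ as in (7). Write $x_i=J\nu_i$ and put $\mu=\frac1n\sum_{t=0}^{n-1}P^t\nu$. Then
$$\|(P\mu)_i-\mu_i\|_{\rm var}\le2/n,\qquad|J\mu-x|_\pi\le n\gamma .$$
By Proposition 4.1, Markov's inequality and the assumptions on $J$, we have $\ell(P,J\mu)\le\alpha_n$, where $\alpha_n\to0$ independently of the pair. Hence
$$\ell(W,x)\le(8/\beta)(\alpha_n+2n\gamma).$$
This is at most $\beta$ for large $n$ and then small $\gamma$. Lemma 2.4 gives $\operatorname{mon}K=0$. The bifunction supplied by Theorem 3.1 is Lipschitz, so it extends to the closure. □

In particular, let $\mathcal A\subseteq\mathcal S_{m,c}$ and $J\mu=(\mu(A))_{A\in\mathcal A}\in\ell_\infty(\mathcal A)$. This covers the multivariate Kolmogorov distance and the distances defined by half-spaces or balls. Take the bifunction $h$ obtained for $\Omega=\mathbb R^m$.

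Now consider any EP satisfying **(A2)** on the mixed strategies over a finite subset of $\mathbb R^m$, and regularize it by $\varepsilon h(J\mu,J\mu')$. The proof of Lemma 2.1 gives $O(\varepsilon)$-solutions with
$$\psi\Bigl(\sup_{A\in\mathcal A}|\mu^\varepsilon(A)-\tilde\mu^\varepsilon(A)|\Bigr)\le\|f-\tilde f\|/\varepsilon .$$
Neither $\psi$ nor the accuracy constant depends on the number or the position of the pure strategies.

Tikhonov's original method uses $h(x,x')=\varphi(x')-\varphi(x)$. For $f(x,x')=g(x')-g(x)$ it amounts to minimizing $g+\varepsilon\varphi$. Our last result shows that this narrower class is not universal. The proof uses James's dyadic construction; see [4, Section 3].

**Proposition 4.2.** *There is a bounded closed convex set $K$ in a reflexive space that carries a bifunction satisfying* **(H2)** *and has the following property. For every bounded lower semicontinuous $\varphi:K\to\mathbb R$ and all $\varepsilon,\delta>0$, there are Lipschitz convex functions $g_+,g_-$ with $0\le g_+-g_-\le\delta$ on $K$ such that every minimizer of $g_++\varepsilon\varphi$ is at distance at least $1/2$ from every minimizer of $g_-+\varepsilon\varphi$.*

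*Proof.* In $(\sum_n\ell_\infty^{2^n})_{\ell_2}$, let $K$ be the closed convex hull of the vectors
$$z_{n,j}=e_{n,1}+\dots+e_{n,j},\qquad1\le j\le2^n .$$
Identify the pairs $(n,j)$, in lexicographic order, with the positive integers, and put $J\mu=\sum\mu(n,j)z_{n,j}$. Each coordinate of $J\mu-J\mu'$ is the value of $\mu-\mu'$ on an interval, and the norms of its blocks have sum at most $2$. So $\|J\mu-J\mu'\|^2\le2\|\mu-\mu'\|_{(2)}$, and Theorem 4.1 gives **(H2)**.

Absorb $\varepsilon$ into $\varphi$. We claim that there are $z,z'\in K$ and a coordinate functional $e^*$ with $e^*(z)=0$, $e^*(z')=1$ and
$$\varphi>\max\{\varphi(z),\varphi(z')\}-\delta/8\quad\text{on }[z,z'].\tag{16}$$
Indeed, for fixed $n$ and two adjacent groups of the $z_{n,j}$, some coordinate equals $0$ on the first group and $1$ on the second. If the claim failed, induction on $k$ would give a point with $\varphi\le\sup\varphi-k\delta/8$ in the convex hull of each dyadic group of size $2^k$. For large $k=n$ this contradicts boundedness.

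Put
$$g_\pm=\lambda\operatorname{dist}(\cdot,[z,z'])\pm\tfrac\delta2e^* .$$
Since $0\le e^*\le1$ on $K$, we have $0\le g_+-g_-\le\delta$. By lower semicontinuity and compactness of the segment, (16) persists on a uniform neighborhood of it in $K$. For large $\lambda$, this neighborhood contains all minimizers of $g_\pm+\varphi$. Comparison with $z$ gives $e^*<1/4$ at any minimizer of $g_++\varphi$. Comparison with $z'$ gives $e^*>3/4$ at any minimizer of $g_-+\varphi$. □

Theorem 3.1 identifies the best attainable resolution exactly, but it does not compare rates sharply. For fixed $\beta$, the bound on $T$ given by our proof is dimension-free and doubly exponential in $1/\delta$. The regularizers also come from separation and compactness, so the proof gives no procedure for computing them. We do not know whether a Hölder-stable method can always be replaced by a Hölder-stable regularization.
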